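\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\one}{\mathbf{1}_N}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Distributed Stochastic Optimization With Unbounded Subgradients Over Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributed subgradient algorithm for minimizing a sum of convex functions over a sequence of random digraphs, with noisy subgradients and with additive and multiplicative communication noises. Chen, Fradkov, Fu, Fu and Li proved that it converges almost surely when the subgradients grow at most linearly and the digraphs are conditionally balanced and uniformly conditionally jointly connected. We give a short proof of their theorem. It rests on one inequality for the squared distance to an optimal solution over a connectivity window, to which the Robbins--Siegmund theorem applies directly. No preliminary growth rate of the states, consensus rate or estimate of products of random matrices is needed. The proof also weakens the hypotheses: second moments of the edge weights suffice, the optimal solution need not be unique, and power-law step sizes are allowed.
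\end{abstract}

\section{Introduction}

\subsection{Related work}

In distributed optimization, the nodes of a network minimize the sum of their private cost functions by combining local subgradient steps with averaging. When the links are noisy, the averaging needs a decaying step size $c(k)$ of its own, in addition to the subgradient step size $\alpha(k)$. Srivastava and Nedi\'c (\cite{SN}) proved almost sure convergence of such an algorithm for i.i.d. graphs and bounded subgradients. Related algorithms have been studied for lossy communication over time-varying graphs (\cite{RTM}, \cite{RGTM}) and for differential privacy (\cite{WN}).

For the averaging problem, Li and Wang (\cite{LW}) replaced independence of the graphs by conditional balance and uniform conditional joint connectivity. Chen, Fradkov, Fu, Fu and Li (\cite{CFFFL}) extended this network model to optimization. Their main result, Theorem 3.1 in \cite{CFFFL}, gives almost sure convergence for nonsmooth costs whose subgradients may grow linearly, as they do in LASSO regression.

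Their proof, the only one we know in this generality, has three stages. First, the second moment of the states is bounded by a multiple of $\exp(C_0\sum_{t\le k}\alpha(t))$, which tends to infinity. Second, this bound is combined with moment estimates for products of random matrices to obtain a mean square consensus rate, and then almost sure consensus. Third, both rates are inserted into a recursion for the distance to the optimal solution. Five conditions on the step sizes are used to make the consensus rate outweigh the growth bound.

\subsection{Main contribution}

We show that the first two stages can be omitted. The contributions are as follows.

I. Unbounded subgradients are handled by completing a square. Let $X$ be the stacked state and $\delta$ the consensus error. The recursion for the squared distance to an optimal solution contains an error of order $\alpha(1+\|X\|)\|\delta\|$. It also contains a nonpositive Laplacian term, which is bounded by zero in \cite{CFFFL}. We keep this term. Over a connectivity window it contributes a multiple of $-c\|\delta\|^2$, and the two terms together are at most a multiple of $(\alpha^2/c)(1+\|X\|)^2$. The Robbins--Siegmund theorem (\cite{RS}) allows such a perturbation whenever $\alpha^2/c$ is summable. Boundedness, consensus and optimality then follow together.

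II. Dependent random graphs are handled by treating a whole window as one step. We expand the squared distance once, around the state at the start of the window. The linear term involves only the conditional means of the increments, and the quadratic term needs only a crude second moment bound. No product of Laplacians appears.

III. The resulting theorem contains Theorem 3.1 of \cite{CFFFL}; see Corollary \ref{cor:original}. For windows of length $h$, the order of the moments required of the Laplacians drops from $2^{\max\{h,2\}}$ to $2$. The countability of the optimal set is removed, and the step sizes only have to be monotone and satisfy three series conditions.

The individual devices have precedents. Summability of $\alpha^2/c$ is among the conditions used in \cite{SN} and \cite{WN} to control the coupling of the two step sizes. Absorbing a cross term into a penalty term is the mechanism of the penalty schemes of Attouch, Czarnecki and Peypouquet (\cite{ACP}). Wu, Yin and Dai (\cite[Proposition 4]{WYD}) use the same absorption under linear growth, for strongly convex costs on a fixed graph with exact communication. Treating several iterations as one perturbed step is familiar from incremental subgradient methods (\cite{NB}). The convexity estimate \eqref{eq:convex} is adapted from \cite{CFFFL}, and the identification of the limit is the standard stochastic quasi-Fej\'er argument (\cite{CP}). What we add is their combination in Lemma \ref{lem:drift}, which covers the full model of \cite{CFFFL}. The only convergence result used without proof is the Robbins--Siegmund theorem, stated in Appendix \ref{app:RS}.

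\subsection{Notations and symbols}

$\one$: the vector of $N$ ones; $I_n$: the identity matrix of order $n$; $\otimes$: the Kronecker product; $\|\cdot\|$: the Euclidean norm or the induced matrix norm; $\lambda_2(H)$: the second smallest eigenvalue, counted with multiplicity, of a symmetric matrix $H$; $\partial f(x)$: the set of subgradients of $f$ at $x$. Results of \cite{CFFFL} are numbered as in its extended arXiv version.

\section{Problem formulation}

There are $N\ge2$ nodes, and node $i$ knows a convex function $f_i:\mathbb{R}^n\to\mathbb{R}$. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^n} f(x),\qquad f(x)=\sum_{i=1}^N f_i(x),
\end{equation}
with optimal value $f^*$ and set of minimizers $\mathcal{X}^*$.

The network at time $k$ is given by a random matrix $\mathcal{A}(k)=[a_{ij}(k)]$ with zero diagonal. The entry $a_{ij}(k)$ is the weight of the link from $j$ to $i$. It is zero if the link is absent, and it may be negative. The Laplacian $\mathcal{L}(k)$ has off-diagonal entries $-a_{ij}(k)$ and zero row sums, and $\widehat{\mathcal{L}}(k)=(\mathcal{L}(k)+\mathcal{L}^T(k))/2$.

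Starting from given points $x_i(0)\in\mathbb{R}^n$, the nodes run the algorithm
\begin{align}
x_i(k+1)&=x_i(k)+c(k)\sum_{j=1}^N a_{ij}(k)\big(y_{ji}(k)-x_i(k)\big)-\alpha(k)\big(d_i(k)+\zeta_i(k)\big),\label{eq:alg1}\\
y_{ji}(k)&=x_j(k)+\psi_{ji}\big(x_j(k)-x_i(k)\big)\xi_{ji}(k).\label{eq:alg2}
\end{align}
Here $d_i(k)\in\partial f_i(x_i(k))$, the vectors $\zeta_i(k),\xi_{ji}(k)\in\mathbb{R}^n$ are the subgradient and communication noises, and the Borel functions $\psi_{ji}:\mathbb{R}^n\to\mathbb{R}$ are the noise intensities. We write $X(k)$, $d(k)$, $\zeta(k)$ and $\xi(k)$ for the stacked vectors.

Let $\{\mathcal{F}(k),k\ge-1\}$ be a filtration to which $\mathcal{A}(k)$, $\xi(k)$ and $\zeta(k)$ are adapted, and put
\[
E_k[\,\cdot\,]=E[\,\cdot\,|\mathcal{F}(k-1)].
\]
As usual, the subgradients are chosen measurably from the past, so that $X(k)$ and $d(k)$ are $\mathcal{F}(k-1)$-measurable. Relations between random variables are understood to hold almost surely. In the following assumptions, the constants are deterministic and do not depend on $i$, $j$ or $k$.

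\begin{assumption}\label{as:growth}
$\|g\|\le\sigma_d\|x\|+C_d$ for all $x\in\mathbb{R}^n$ and $g\in\partial f_i(x)$.
\end{assumption}

\begin{assumption}\label{as:xi}
$E_k[\xi(k)]=0$ and $E_k\|\xi(k)\|^2\le C_\xi$. Moreover, $\xi(k)$ and $\mathcal{A}(k)$ are conditionally independent given $\mathcal{F}(k-1)$.
\end{assumption}

\begin{assumption}\label{as:zeta}
$E_k[\zeta(k)]=0$ and $E_k\|\zeta(k)\|^2\le\sigma_\zeta\|X(k)\|^2+C_\zeta$.
\end{assumption}

\begin{assumption}\label{as:psi}
$|\psi_{ji}(x)|\le\sigma\|x\|+b$ for all $x\in\mathbb{R}^n$.
\end{assumption}

\begin{assumption}\label{as:opt}
$\mathcal{X}^*\neq\emptyset$.
\end{assumption}

\begin{assumption}\label{as:balance}
(Conditional balance) The weights $\bar a_{ij}(k)=E_k[a_{ij}(k)]$ are nonnegative, and $\sum_j\bar a_{ij}(k)=\sum_j\bar a_{ji}(k)$ for every $i$.
\end{assumption}

The step sizes are deterministic and satisfy the following conditions.
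\begin{itemize}
\item[] (S1) $c(k)$ and $\alpha(k)$ are positive and nonincreasing;
\item[] (S2) $\sum_{k}\alpha(k)=\infty$, \ $\sum_{k}c^2(k)<\infty$ \ and \ $\sum_{k}\alpha^2(k)/c(k)<\infty$.
\end{itemize}

\section{Main results}\label{sec:main}

Let $w(k)$ be the stack of the vectors $w_i(k)=\sum_j a_{ij}(k)\psi_{ji}(x_j(k)-x_i(k))\xi_{ji}(k)$. Then \eqref{eq:alg1}--\eqref{eq:alg2} reads
\begin{equation}\label{eq:compact}
X(k+1)-X(k)=-c(k)(\mathcal{L}(k)\otimes I_n)X(k)+c(k)w(k)-\alpha(k)\big(d(k)+\zeta(k)\big).
\end{equation}
Let $\bar x(k)=\frac1N\sum_i x_i(k)$ be the average state and $\delta(k)=X(k)-\one\otimes\bar x(k)$ the consensus error. Put
\[
M(k)=E_k[\mathcal{L}(k)]\otimes I_n,\qquad R(k)=1+\|X(k)\|,\qquad s(k)=c(k)+\alpha(k).
\]
We measure suboptimality and disagreement together by
\[
G(k)=f(\bar x(k))-f^*+\|\delta(k)\|\ \ge 0 .
\]

\subsection{The convergence of the algorithm}

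\begin{theorem}\label{thm:main}
Consider the algorithm \eqref{eq:alg1}--\eqref{eq:alg2} for the problem \eqref{eq:problem}. Suppose that

(a) Assumptions \ref{as:growth}--\ref{as:balance} and Conditions (S1)--(S2) are satisfied;

(b) for some integer $h\ge1$ and some constants $\theta,\rho_0>0$,

\quad (b.1) $\lambda_2\big(\sum_{k=mh}^{mh+h-1}E_{mh}[\widehat{\mathcal{L}}(k)]\big)\ge\theta$ for all $m\ge0$;

\quad (b.2) $E_k\|\mathcal{L}(k)\|^2\le\rho_0^2$ for all $k\ge0$.

\noindent Then $x_1(k),\dots,x_N(k)$ converge almost surely to a common $\mathcal{X}^*$-valued random vector $z^*$.
\end{theorem}

\vskip 0.2cm
We use two lemmas, which are proved in Appendix \ref{app:proofs}. The first says that the state moves little within a window, and the second is the inequality for one window. From now on, $C$ denotes a finite deterministic constant whose value may change at each occurrence. It depends only on $N$, $s(0)$ and the constants in (a) and (b), including $h$.

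\vskip 0.2cm
\begin{lemma}\label{lem:move}
Under the hypotheses of Theorem \ref{thm:main}, every $X(k)$ is square integrable, and
\begin{align}
E_k[X(k+1)-X(k)]&=-c(k)M(k)X(k)-\alpha(k)d(k),&&k\ge0,\label{eq:mean}\\
E_t\|X(k)-X(t)\|^2&\le Cs^2(t)R^2(t),&&0\le t\le k\le t+h.\label{eq:move}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:drift}
Under the hypotheses of Theorem \ref{thm:main}, for all $z\in\mathcal{X}^*$ and $t\in\{0,h,2h,\dots\}$,
\begin{equation}\label{eq:drift}
E_t\|X(t+h)-\one\otimes z\|^2\le\|X(t)-\one\otimes z\|^2-2\alpha(t)G(t)+C\varepsilon(t)R^2(t),
\end{equation}
where $\varepsilon(t)=s^2(t)+\alpha^2(t)/c(t)+c(t)-c(t+h)$.
\end{lemma}

\vskip 0.2cm
\noindent{\bfseries Proof of Theorem \ref{thm:main}:}
Since $\alpha^2(k)\le c(0)\alpha^2(k)/c(k)$, Condition (S2) gives $\sum_k s^2(k)<\infty$. The differences $c(mh)-c(mh+h)$ telescope, and $\alpha$ is nonincreasing. Hence
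\[
\sum_{m}\varepsilon(mh)<\infty,\qquad \sum_m\alpha(mh)\ge\frac1h\sum_k\alpha(k)=\infty .
\]
Fix $z\in\mathcal{X}^*$. We have $R^2(t)\le2\|X(t)-\one\otimes z\|^2+2(1+\sqrt N\|z\|)^2$. Thus, by \eqref{eq:drift}, Lemma \ref{lem:RS} applies to $U_m=\|X(mh)-\one\otimes z\|^2$ with $\mathcal{H}_m=\mathcal{F}(mh-1)$. It shows that, almost surely,
\begin{equation}\label{eq:fejer}
\lim_{m\to\infty}\|X(mh)-\one\otimes z\|\ \text{exists and is finite},\qquad \sum_m\alpha(mh)G(mh)<\infty .
\end{equation}
Take an event of probability one on which \eqref{eq:fejer} holds for all $z$ in a countable dense subset of $\mathcal{X}^*$. The functions $z\mapsto\|X(mh)-\one\otimes z\|$ are all $\sqrt N$-Lipschitz, so on this event \eqref{eq:fejer} holds for every $z\in\mathcal{X}^*$.

Fix a sample point in this event. The sequence $X(mh)$ is bounded, and $\liminf_m G(mh)=0$ because $\sum_m\alpha(mh)=\infty$. Choose a subsequence along which $G(mh)\to0$ and $X(mh)$ converges. By the definition of $G$ and the continuity of $f$, the limit is $\one\otimes z^*$ for some $z^*\in\mathcal{X}^*$. For $z=z^*$ the limit in \eqref{eq:fejer} is therefore zero. That is, $X(mh)\to\one\otimes z^*$.

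It remains to consider the times inside the windows. By \eqref{eq:move},
\[
E\left[\sum_{m=0}^\infty\sum_{r=0}^{h-1}\frac{\|X(mh+r)-X(mh)\|^2}{R^2(mh)}\right]\le C\sum_{m=0}^\infty s^2(mh)<\infty ,
\]
so the terms of the series on the left tend to zero almost surely. As $R(mh)$ is almost surely bounded, we get $X(k)\to\one\otimes z^*$ almost surely. Finally, $z^*$ is measurable as the limit of $x_1(k)$. \QEDA

\subsection{Special cases}

We first check that the theorem of \cite{CFFFL} is recovered in full. Let $S(k)=\sum_{t=0}^k\alpha(t)$ and $\phi_K(k)=\alpha(k)e^{KS(k)}$. In \cite{CFFFL}, the positive step sizes are required to satisfy, for every $K>0$,
\begin{itemize}
\item[] (C1) $c(k)\downarrow0$, $\alpha(k)\downarrow0$, $\sum_k\alpha(k)=\infty$, $\sum_k(\alpha^2(k)+c^2(k))<\infty$, $c(k)=O(c(k+1))$;
\item[] (C2) $c^2(k)/\alpha(k)\to0$;
\item[] (C3) $\sum_k\alpha(k)e^{-KS(k)}<\infty$;
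\item[] (C4) $\phi_K(k)/c(k)\to0$;
\item[] (C5) $\phi_K$ is eventually decreasing, and $\phi_K(k)-\phi_K(k+1)=O(\phi_K^2(k))$.
\end{itemize}
Assumptions 2.1--2.6 of \cite{CFFFL} are our Assumptions \ref{as:growth}--\ref{as:balance} with two further requirements. The set $\mathcal{X}^*$ is countable, and each of $\xi(k)$ and $\zeta(k)$ is conditionally independent of $(\mathcal{A}(k),\mathcal{A}(k+1),\dots)$ given $\mathcal{F}(k-1)$.

\vskip 0.2cm
\begin{corollary}[Theorem 3.1 of \cite{CFFFL}]\label{cor:original}
Suppose that Assumptions 2.1--2.6 of \cite{CFFFL}, Conditions (C1)--(C5) and (b.1) hold, and that $\sup_k(E_k\|\mathcal{L}(k)\|^p)^{1/p}\le\rho_0$ with $p=2^{\max\{h,2\}}$. Then all $x_i(k)$ converge almost surely to a common $\mathcal{X}^*$-valued random vector.
\end{corollary}

\emph{Proof:}
The conditional Jensen inequality gives (b.2). Condition (C1) gives (S1) and the first two parts of (S2). For the third part, write
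\[
\frac{\alpha^2(k)}{c(k)}=\alpha(k)e^{-S(k)}\cdot\frac{\phi_1(k)}{c(k)} .
\]
The first factor is summable by (C3), and the second is bounded by (C4). So Theorem \ref{thm:main} applies. \QEDA

\vskip 0.2cm
Next, we consider power-law step sizes.

\vskip 0.2cm
\begin{corollary}\label{cor:power}
Suppose that Assumptions \ref{as:growth}--\ref{as:balance}, (b.1) and (b.2) hold. Let $c(k)=c_0(k+1)^{-\gamma_1}$ and $\alpha(k)=\alpha_0(k+1)^{-\gamma_2}$, where $c_0,\alpha_0>0$ and $\frac12<\gamma_1<2\gamma_2-1\le1$. Then the conclusion of Theorem \ref{thm:main} holds.
\end{corollary}

\emph{Proof:}
Both exponents are positive, which gives (S1). The three parts of (S2) are $\gamma_2\le1$, $2\gamma_1>1$ and $2\gamma_2-\gamma_1>1$. \QEDA

\subsection{Discussion on the assumptions}

\begin{remark}
None of the step sizes in Corollary \ref{cor:power} satisfies (C4), since for them $\phi_K(k)\to\infty$ when $K\alpha_0>1$. For strongly convex costs, Theorem 3.3 of \cite{CFFFL} replaces (C3)--(C5) by weaker conditions, which include $\sum_k\alpha^{3/2}(k)c^{-1/2}(k)<\infty$ and $\alpha(k)/c(k)\to0$. These two imply $\sum_k\alpha^2(k)/c(k)<\infty$. Hence the almost sure convergence in that theorem also follows from Theorem \ref{thm:main}. The mean square results and convergence rates of \cite{CFFFL} are separate statements and are not considered here.
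\end{remark}

\begin{remark}
The last part of (S2) cannot simply be deleted. Take $N=2$, $n=1$, $a_{12}=a_{21}=1$, no noise, $f_1(x)=(x-1)^2/2$, $f_2(x)=(x+1)^2/2$ and $c(k)=\alpha(k)=1/(k+1)$. All the other hypotheses hold and $\mathcal{X}^*=\{0\}$, but $(x_1,x_2)=(1/3,-1/3)$ is a fixed point of the algorithm.
\end{remark}

\begin{remark}
The set $\mathcal{X}^*$ is convex, so it is nonempty and countable only if it is a single point. The dense subset in the proof of Theorem \ref{thm:main} is therefore not needed for Corollary \ref{cor:original}. It serves only to cover problems with more than one minimizer.
\end{remark}

\section{Conclusions}

We have derived the almost sure convergence theorem of \cite{CFFFL}, under weaker hypotheses, from the single inequality \eqref{eq:drift}. The dissipation supplied by the network over one window absorbs the error caused by evaluating the subgradients at different points, up to a perturbation with summable coefficients. The constants depend on the window length $h$, and it would be of interest to know how fast the windows may be allowed to grow.

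\appendices
\numberwithin{equation}{section}

\section{Proofs of Lemmas in Section \ref{sec:main}}\label{app:proofs}

\emph{Proof of Lemma \ref{lem:move}:}
Since $|a_{ij}(k)|\le\|\mathcal{L}(k)\|$, Assumption \ref{as:xi} and (b.2) give
\[
E_k[a_{ij}(k)\xi_{ji}(k)]=0,\qquad E_k\|a_{ij}(k)\xi_{ji}(k)\|^2\le\rho_0^2C_\xi .
\]
The factor $\psi_{ji}(x_j(k)-x_i(k))$ is $\mathcal{F}(k-1)$-measurable, and its absolute value is at most $CR(k)$ by Assumption \ref{as:psi}. Hence $E_k[w(k)]=0$ and $E_k\|w(k)\|^2\le CR^2(k)$. The same second moment bound holds for $(\mathcal{L}(k)\otimes I_n)X(k)$, $d(k)$ and $\zeta(k)$, by (b.2), Assumption \ref{as:growth} and Assumption \ref{as:zeta}, respectively. Thus \eqref{eq:compact} yields
\begin{equation}\label{eq:onestep}
E_k\|X(k+1)-X(k)\|^2\le Cs^2(k)R^2(k).
\end{equation}
By induction, every $X(k)$ is square integrable. Applying $E_k$ to \eqref{eq:compact} now gives \eqref{eq:mean}.

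For $k\ge t$, let $u_k=E_t\|X(k)-X(t)\|^2$. We have $R(k)\le R(t)+\|X(k)-X(t)\|$ and $s(k)\le s(t)\le s(0)$. So \eqref{eq:onestep} gives
\[
u_{k+1}\le2u_k+Cs^2(t)\big(R^2(t)+u_k\big)\le Cu_k+Cs^2(t)R^2(t).
\]
Starting from $u_t=0$ and iterating at most $h$ times, we obtain \eqref{eq:move}. \QEDA

\vskip 0.3cm
\emph{Proof of Lemma \ref{lem:drift}:}
Write $\bar x$, $\delta$ and $R$ for $\bar x(t)$, $\delta(t)$ and $R(t)$, and put
\[
Y=X(t)-\one\otimes z,\qquad \Delta_k=X(k)-X(t).
\]
The quantities $\bar x$, $\delta$, $R$ and $Y$ are $\mathcal{F}(t-1)$-measurable, and $\max\{1,\|\bar x\|,\|\delta\|\}\le R$. Sums over $k$ run from $t$ to $t+h-1$. Expanding the square and using \eqref{eq:mean} with the tower property, we get
\begin{equation}\label{eq:expand}
E_t\|Y+\Delta_{t+h}\|^2=\|Y\|^2+E_t\|\Delta_{t+h}\|^2-2\sum_kE_t\big[c(k)Y^TM(k)X(k)+\alpha(k)Y^Td(k)\big].
\end{equation}
We bound the two inner products from below.

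\emph{The network term.} By Assumption \ref{as:balance}, the matrix $E_k[\mathcal{L}(k)]$ has zero row sums and zero column sums, and
\[
v^TE_k[\mathcal{L}(k)]v=\frac12\sum_{i,j}\bar a_{ij}(k)(v_i-v_j)^2\ge0,\qquad v\in\mathbb{R}^N .
\]
Also $\|M(k)\|\le\rho_0$ by (b.2). Both $Y$ and $X(t)$ differ from $\delta$ by vectors of the form $\one\otimes x$, which are annihilated by $M(k)$ and $M^T(k)$. Therefore
\begin{equation}\label{eq:network}
Y^TM(k)X(k)=\delta^TM(k)(\delta+\Delta_k)\ge\delta^TM(k)\delta-\rho_0R\|\Delta_k\| .
\end{equation}
By the tower property, the symmetric matrix $H=\sum_kE_t[\widehat{\mathcal{L}}(k)]$ is positive semidefinite and satisfies $H\one=0$. The $N$ blocks of $\delta$ sum to zero, so (b.1) gives $\delta^T(H\otimes I_n)\delta\ge\theta\|\delta\|^2$. Since $\delta^TM(k)\delta\ge0$ and $c(k)\ge c(t+h)$, it follows that
\begin{equation}\label{eq:gap}
\sum_kc(k)E_t[\delta^TM(k)\delta]\ge\theta c(t+h)\|\delta\|^2\ge\theta c(t)\|\delta\|^2-\theta\big(c(t)-c(t+h)\big)R^2 .
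\end{equation}

\emph{The subgradient term.} This estimate is made at each sample point. Choose any $g_i\in\partial f_i(\bar x)$ and let $g$ be their stack. The subgradient inequalities at $x_i(k)$ and at $\bar x$ give
\begin{equation}\label{eq:convex}
d^T(k)(Y+\Delta_k)\ge\sum_{i=1}^Nf_i(x_i(k))-f^*\ge f(\bar x)-f^*+g^T(\delta+\Delta_k).
\end{equation}
By Assumption \ref{as:growth}, $\|g\|\le CR$ and $\|d(k)\|\le C(R+\|\Delta_k\|)$. Moreover, $f(\bar x)-f^*\ge G(t)-R\|\delta\|$ because $R\ge1$. Hence
\begin{equation}\label{eq:cost}
Y^Td(k)\ge G(t)-CR\|\delta\|-C\big(R\|\Delta_k\|+\|\Delta_k\|^2\big).
\end{equation}

\emph{Completing the square.} Insert \eqref{eq:network}, \eqref{eq:gap} and \eqref{eq:cost} into \eqref{eq:expand}. By \eqref{eq:move}, the conditional Cauchy--Schwarz inequality and $s(t)\le s(0)$,
\[
E_t\|\Delta_{t+h}\|^2\le Cs^2(t)R^2,\qquad E_t\big[R\|\Delta_k\|+\|\Delta_k\|^2\big]\le Cs(t)R^2 .
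\]
Since $c(k),\alpha(k)\le s(t)$, the terms containing a $\Delta$ contribute at most $Cs^2(t)R^2$ in total. Using also $G(t)\ge0$ and $\alpha(t)\le\sum_k\alpha(k)\le h\alpha(t)$, we obtain
\begin{align*}
E_t\|Y+\Delta_{t+h}\|^2\le{}&\|Y\|^2-2\alpha(t)G(t)+C\big(s^2(t)+c(t)-c(t+h)\big)R^2\\
&+C\alpha(t)R\|\delta\|-2\theta c(t)\|\delta\|^2 .
\end{align*}
The last line is a concave quadratic in $\|\delta\|$, whose maximum is
\[
\frac{C^2}{8\theta}\,\frac{\alpha^2(t)}{c(t)}\,R^2 .
\]
This proves \eqref{eq:drift}. \QEDA

\section{Supplementary Lemma}\label{app:RS}

\begin{lemma}[Robbins and Siegmund, Theorem 1 of \cite{RS}]\label{lem:RS}
Let $U_m$, $p_m$, $q_m$ and $r_m$, $m\ge0$, be finite nonnegative random variables adapted to a filtration $\{\mathcal{H}_m\}$. Suppose that, almost surely, $\sum_m(p_m+q_m)<\infty$ and
\[
E[U_{m+1}|\mathcal{H}_m]\le(1+p_m)U_m+q_m-r_m,\qquad m\ge0 .
\]
Then, almost surely, $U_m$ converges to a finite limit and $\sum_mr_m<\infty$.
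\end{lemma}

\begin{thebibliography}{99}

\bibitem{SN}
K.~Srivastava and A.~Nedi\'c, ``Distributed asynchronous constrained stochastic optimization,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~5, no.~4, pp.~772--790, 2011.

\bibitem{RTM}
H.~Reisizadeh, B.~Touri and S.~Mohajer, ``Distributed optimization over time-varying graphs with imperfect sharing of information,'' arXiv:2106.08469, 2021.

\bibitem{RGTM}
H.~Reisizadeh, A.~Gokhale, B.~Touri and S.~Mohajer, ``Almost sure convergence of distributed optimization with imperfect information sharing,'' preprint, 2022.

\bibitem{WN}
Y.~Wang and A.~Nedi\'c, ``Tailoring gradient methods for differentially private distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~2, pp.~872--887, 2024.

\bibitem{LW}
T.~Li and J.~Wang, ``Distributed averaging with random network graphs and noises,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~7063--7080, 2018; arXiv:1702.03478.

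\bibitem{CFFFL}
Y.~Chen, A.~L.~Fradkov, K.~Fu, X.~Fu and T.~Li, ``Distributed stochastic optimization with unbounded subgradients over randomly time-varying networks,'' \emph{IEEE Trans. Autom. Control}, vol.~70, pp.~4008--4015, 2025, doi:10.1109/TAC.2024.3525182. Extended version: arXiv:2008.08796.

\bibitem{RS}
H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}, J.~S.~Rustagi, Ed. New York: Academic Press, 1971, pp.~233--257.

\bibitem{ACP}
H.~Attouch, M.-O.~Czarnecki and J.~Peypouquet, ``Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities,'' \emph{SIAM J. Optim.}, vol.~21, no.~4, pp.~1251--1274, 2011.

\bibitem{WYD}
H.~Wu, C.~Yin and Y.~Dai, ``Full-space last-iterate convergence and residual taming for decentralized stochastic subgradient methods,'' arXiv:2612.01916, 2026.

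\bibitem{NB}
A.~Nedi\'c and D.~P.~Bertsekas, ``Incremental subgradient methods for nondifferentiable optimization,'' \emph{SIAM J. Optim.}, vol.~12, no.~1, pp.~109--138, 2001.

\bibitem{CP}
P.~L.~Combettes and J.-C.~Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping,'' \emph{SIAM J. Optim.}, vol.~25, no.~2, pp.~1221--1248, 2015.

\end{thebibliography}

\end{document}
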